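# Convergence analysis of backpropagation with layer-wise learning rates: a counterexample with two hidden layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online backpropagation with bounded weights, smooth activations and a Robbins–Monro learning rate is known to drive the gradient of the error to zero. We study how much of this survives when each layer has its own Robbins–Monro rate. With one hidden layer, bounded weights still have a stationary accumulation point. With two hidden layers this fails. For a tanh network with five weights, we construct twelve patterns and three non-increasing rates, each of order $m^{-1+o(1)}$, such that the weights stay bounded and the gradient stays bounded away from zero. This holds on an open set of initial weights and for every order of the patterns within the training cycles. We also find the exact condition on block-wise Robbins–Monro rates under which the gradient tends to zero on all bounded runs. Its necessity is proved for general smooth error functions and blocks of dimension at least two.

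**Keywords:** neural networks, online gradient method, layer-wise learning rates, weak convergence, counterexample.

**Mathematics Subject Classification (2010):** 68T05, 90C26, 92B20.

## Introduction

Backpropagation [1] remains the standard method for training feedforward networks. In its online form, the online gradient method (OGM), the weights are corrected after each pattern. A training cycle presents every pattern once, in a fixed order (OGM-F) or in a newly drawn order (OGM-SS).

An early deterministic analysis is due to Mangasarian and Solodov [2]. For one hidden layer and bounded weights, Wu, Wang, Cheng and Li [3] proved weak convergence, meaning that the gradient tends to zero. Under a condition on the stationary set they also proved strong convergence, meaning that the weights converge. Marakhimov and Khudaybergenov [4] extended these results to two hidden layers. In [3, 4] all layers share one rate $\eta_m$, subject to the Robbins–Monro conditions $\sum\eta_m=\infty$ and $\sum\eta_m^2<\infty$.

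The proof in [4] shows that the gradient vanishes one layer at a time. It is therefore natural to ask whether each layer may have its own rate, as is usual in practice [5] and in algorithms with two time scales [6].

The closest results concern matrix-valued rates. For bounded runs of batch gradient descent, Patel and Berahas [7, Theorems 3.5 and 3.7] prove that the gradient norm has lower limit zero if $\lambda_{\max}\to0$ and $\sum\lambda_{\min}=\infty$. They obtain limit zero if the condition numbers are also bounded. They ask whether this last hypothesis is necessary, and suggest that it can be relaxed for matrices with common invariant subspaces. In [8], convergence of the gradient is asserted for certain unbounded condition numbers.

A difference between two and three blocks of variables is known for exact block minimization. With two blocks the accumulation points are stationary [9]. With three, Powell [10] designed functions on which the method cycles away from stationary points.

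Our main objective is to show that Powell's phenomenon occurs in online backpropagation on a standard tanh network, with all layers updated at every step. It first becomes possible at the depth studied in [4]. We also answer the question of [7] for block-wise scalar Robbins–Monro rates by a necessary and sufficient condition.

Section 1 describes the network and Section 2 the training rule. The theorems are stated in Section 3 and proved in Section 4. Section 5 contains the conclusions.

## 1 Problem statement

As in [4], consider a network with two hidden layers, weight matrices $V,B$ and output weight vector $d$. Its output at $x$ is $f(d\cdot H(B\,G(Vx)))$, where $G$ and $H$ apply the activations $g$ and $h$ componentwise. For a training set $\{x^j,Y^j\}_{j=1}^J$ and $w=(d,B,V)$, the error is

$$E(w)=\sum_{j=1}^JE_j(w),\qquad E_j(w)=\tfrac12\big(Y^j-f(d\cdot H(B\,G(Vx^j)))\big)^2. \tag{1}$$

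More generally, we consider any sum $E=\sum_jE_j$ whose argument is divided into $L$ blocks. We write $\nabla_lE$ for the gradient with respect to block $l$. For (1) the blocks are $d,B,V$, so $L=3$. A network with one hidden layer has $L=2$.

## 2 Approaches to online training with layer-wise rates

In training cycle $m=0,1,\dots$, block $l$ has rate $\eta_m^{(l)}$. Put $\bar\eta_m=\max_l\eta_m^{(l)}$, and let $M_m$ be the diagonal matrix that multiplies block $l$ by $\eta^{(l)}_m$. Given permutations $\pi_m$ of $\{1,\dots,J\}$, the weights are updated by

$$w^{mJ+j}=w^{mJ+j-1}-M_m\nabla E_{\pi_m(j)}(w^{mJ+j-1}),\qquad j=1,\dots,J. \tag{2}$$

Constant $\pi_m$ gives OGM-F, and random $\pi_m$ gives OGM-SS. All our results hold for every sequence of permutations.

Write $W^m=w^{mJ}$. Suppose that the $\nabla E_j$ are Lipschitz on bounded sets, and that $W^m$ and $\bar\eta_m$ range over bounded sets. Then the iterates of cycle $m$ lie within $O(\bar\eta_m)$ of $W^m$. Hence, uniformly in $\pi_m$,

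$$W^{m+1}=W^m-M_m\big(\nabla E(W^m)+O(\bar\eta_m)\big). \tag{3}$$

## 3 Main results

We use the assumptions of [4], imposing (A2) on each block separately.

**(A1)** Each $\nabla E_j$ is Lipschitz on bounded sets. For (1), this holds if $f',g',h'$ are Lipschitz on bounded intervals.

**(A2)** For each $l$: $\eta^{(l)}_m>0$, $\sum_m\eta^{(l)}_m=\infty$ and $\sum_m(\eta^{(l)}_m)^2<\infty$. (In (A2) of [4], the last series is misprinted as divergent.)

**(A3)** The sequence $\{w^k\}$ lies in a compact set $\Omega$.

**(A4)** No projection of $\Omega_0=\{w\in\Omega:\nabla E(w)=0\}$ onto a coordinate axis has an interior point.

We add a synchronization condition, analogous to the essentially cyclic rule of coordinate descent [11].

**(S)** There are $\tau_0,c_0>0$ such that, for every finite interval $I$ of indices,

$$\sum_{m\in I}\bar\eta_m\ge\tau_0\quad\Longrightarrow\quad\sum_{m\in I}\eta^{(l)}_m\ge c_0\ \text{ for all } l.$$

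**Theorem 1.** *Let (A1)–(A3) hold.*

*(a) If (S) holds, then $\nabla E(w^k)\to0$. If (A4) holds as well, then $w^k$ converges to a point of $\Omega_0$.*

*(b) If $L=2$, then $\liminf_k\|\nabla E(w^k)\|=0$, whether or not (S) holds.*

**Theorem 2.** *Consider the network (1) with layer sizes $1,1,2,1$ and $f=g=h=\tanh$. There exist twelve patterns with $x^j>0$ and $|Y^j|<1$, a nonempty open set $U_0\subset\mathbb R^5$, a compact set $\Omega$, and three non-increasing rate sequences satisfying (A2) and*

$$\eta^{(l)}_m=m^{-1}e^{O(\sqrt{\ln m})}\qquad(m\to\infty), \tag{4}$$

*with the following properties. First, $\min_\Omega\|\nabla E\|>0$. Second, for every $w^0\in U_0$ and every sequence of permutations, the sequence (2) stays in $\Omega$ and does not converge.*

*Thus (A1)–(A4) hold, but $\inf_k\|\nabla E(w^k)\|>0$.*

**Theorem 3.** *Let the rates satisfy (A2) but not (S), and let each block have dimension at least two. Then there are a compactly supported $C^\infty$ function $E$, with $J=1$, and an initial point for which the sequence (2) is bounded and $\limsup_k\|\nabla E(w^k)\|\ge1/2$.*

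We make three remarks.

(1) Theorem 2 needs three different rate sequences, by Theorem 1(b). Also, the rates in (4) cannot be replaced by $m^{-\gamma+o(1)}$ with $\gamma<1$. Indeed, Lemma 1 below gives $\liminf\|\nabla E(w^k)\|=0$ whenever $\sum_m\min_l\eta_m^{(l)}=\infty$.

(2) Condition (S) is strictly weaker than boundedness of the ratios of the rates. For example, it holds if two blocks take the rates $(m+1)^{-1}$ and $(m+1)^{-2}$ and exchange them after every cycle.

(3) For $\eta_m^{(l)}=(m+1)^{-\gamma_l}$ with $\gamma_l\in(1/2,1]$, condition (S) holds exactly when all $\gamma_l$ are equal. All such rates, however, satisfy conditions P1–P4 of [8]: the $M_m$ are positive definite, $\sum\lambda_{\max}^2<\infty$, $\sum\lambda_{\min}=\infty$ and $\lambda_{\max}^2/\lambda_{\min}\to0$. So Theorem 3 shows that the convergence of the gradient asserted in [8, Corollary 1] needs a further hypothesis, even without noise. The scalar case of that result is unaffected. The function in Theorem 3 is not claimed to have the form (1).

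## 4 Proofs

Theorem 1 is proved in Section 4.1, Theorem 2 in Sections 4.2–4.3, and Theorem 3 in Section 4.4.

### 4.1 Proof of Theorem 1

The first lemma is the usual descent estimate.

**Lemma 1.** *Under (A1)–(A3), the numbers $a_m=\sum_l\eta_m^{(l)}\|\nabla_lE(W^m)\|^2$ have a finite sum.*

*Proof.* By (3) and (A1), $E(W^{m+1})\le E(W^m)-a_m+C\bar\eta_m^2$. Sum over $m$, using $\sum\bar\eta_m^2<\infty$ and the boundedness of $E$ on $\Omega$. □

**Lemma 2.** *Let (A1)–(A3) hold. Let $I_k$ be intervals with $\min I_k\to\infty$ and $\sup_k\sum_{I_k}\bar\eta_m<\infty$. Let $l_k$ be blocks with $\sum_{I_k}\eta_m^{(l_k)}\ge c>0$. Then $\max_{m\in I_k}\|\nabla_{l_k}E(W^m)\|\to0$.*

*Proof.* We have $\|M_m\nabla E(W^m)\|^2\le\bar\eta_ma_m$. By (3) and the Cauchy–Schwarz inequality,

$$\sum_{I_k}\|W^{m+1}-W^m\|\le\Big(\sum_{I_k}\bar\eta_m\Big)^{1/2}\Big(\sum_{I_k}a_m\Big)^{1/2}+C\sum_{I_k}\bar\eta_m^2\to0.$$

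Moreover, $\min_{I_k}\|\nabla_{l_k}E(W^m)\|^2\le c^{-1}\sum_{I_k}a_m\to0$. The claim follows from (A1). □

*Proof of (a).* Apply Lemma 2, for each block, to the shortest interval $I_k$ that starts at $k$ and satisfies $\sum_{I_k}\bar\eta_m\ge\tau_0$. This gives $\nabla E(W^m)\to0$, and hence $\nabla E(w^k)\to0$.

Strong convergence follows as in [3, 4]. The increments of $w^k$ tend to zero, so the accumulation points of each coordinate form an interval. This interval lies in a projection of $\Omega_0$, and by (A4) it is a single point. □

*Proof of (b).* Split the indices into consecutive shortest intervals $I_k$ with $\sum_{I_k}\bar\eta_m\ge2$. Choose $l_k$ with $\sum_{I_k}\eta_m^{(l_k)}\ge1$. By Lemma 2, $\nabla_{l_k}E(W^m)\to0$ uniformly on $I_k\cup I_{k+1}$.

If $l_k\ne l_{k+1}$ for infinitely many $k$, both partial gradients tend to zero on the corresponding intervals $I_{k+1}$. Otherwise $l_k$ is eventually constant, say $l_k=1$, and $\nabla_1E(W^m)\to0$. In that case Lemma 1 and $\sum\eta_m^{(2)}=\infty$ give $\liminf\|\nabla_2E(W^m)\|=0$. □

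### 4.2 The training set for Theorem 2

The network output is

$$\tanh\big(d_1\tanh(b_1\tanh vx)+d_2\tanh(b_2\tanh vx)\big).$$

When $d_1=b_2=0$, the error does not depend on $v$. Flat directions of this kind were studied in [12]. We will make $v$ travel back and forth along a flat segment. At one end, a small correction of $B$ reverses the slope along the segment. At the other end, a small correction of $d$ reverses it again.

Put $g(x)=\tanh x$, $\varphi(x)=\tanh g(x)$ and $\chi(x)=g(x)/\cosh^2g(x)$.

**Lemma 3.** *The twelve functions $x^k\varphi^{(k)}$, $x^k\chi^{(k)}$, $x^kg^{(k)}$, $0\le k\le3$, are linearly independent on $(0,\infty)$.*

*Proof.* Suppose that $\sum_kx^k(p_k\varphi^{(k)}+q_k\chi^{(k)}+s_kg^{(k)})=0$. This identity extends meromorphically to the strip $|\operatorname{Im}x|<\pi/2$, where $g$ is holomorphic. There $\varphi$ has simple poles at $i\theta_n$, where $\theta_n=\arctan((n+\frac12)\pi)$, $n=0,1$. Also $\chi=\frac12\sinh(2x)\,\varphi'$.

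Set $p_4=q_{-1}=0$. If some $p_k$ or $q_k$ is nonzero, let $N$ be the largest index with $(p_N,q_{N-1})\ne(0,0)$. Cancellation of the poles of order $N+1$ requires

$$p_N+q_{N-1}\frac{\sin2\theta_n}{2\theta_n}=0,\qquad n=0,1.$$

This is impossible, since $\sin u/u$ is strictly decreasing on $(0,\pi)$. Thus all $p_k,q_k$ vanish. The pole of $g$ at $i\pi/2$ then forces all $s_k$ to vanish. □

Fix distinct inputs $x^1,\dots,x^{12}>0$ at which the evaluation matrix of these functions is invertible. Write $\varphi[v]=(\varphi(vx^j))_j\in\mathbb R^{12}$, and define $g[v]$ and $\chi[v]$ likewise. Put

$$P=\|\varphi[1]\|^2,\quad Q=\varphi[1]\cdot g[1],\quad R=\|g[1]\|^2,\quad\lambda=\frac{Q^2}{PR}.$$

The ratio $\varphi/g$ is positive and strictly decreasing on $(0,\infty)$, so $0<\lambda<1$. Fix $\nu\in(\sqrt\lambda,1)$, and put

$$\rho=(1-\nu)(1-\lambda/\nu),\qquad\vartheta=\sqrt\nu\,R/Q.$$

For small $\delta>0$, let $v_0=1$, $v_1=1+\delta$, $\mu=\delta^4$ and $q(v)=(v-v_0)(v_1-v)$. For a vector $Y$ of desired outputs, define

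$$\alpha(v)=-Y\cdot\varphi[v],\qquad\beta(v)=Y\cdot g[v],\qquad\gamma(v)=-Y\cdot\chi[v].$$

**Lemma 4.** *For all small $\delta$ there is a vector $Y=O(\delta)$ that gives the following values.*

| | value at $v_0$ | value at $v_1$ | derivative at $v_0$ | derivative at $v_1$ |
|---|---|---|---|---|
| $\alpha$ | $\mu$ | $0$ | $0$ | $0$ |
| $\beta$ | $0$ | $\vartheta\mu$ | $0$ | $0$ |
| $\gamma$ | $\mu$ | $-\mu$ | $-\mu/\delta$ | $\mu/\delta$ |

*Moreover, uniformly on $[v_0,v_1]$,*

$$\alpha'(v)=-6\delta(1+O(\delta))\,q(v),\qquad\beta'(v)=6\delta\vartheta(1+O(\delta))\,q(v). \tag{5}$$

*Proof.* The table is equivalent to prescribing, for each function, the divided differences of orders $0$ to $3$ at the nodes $v_0,v_0,v_1,v_1$. This is a linear system for $Y$ with right-hand side $O(\mu/\delta^3)=O(\delta)$. As $\delta\to0$, its matrix tends to the invertible evaluation matrix, up to nonzero row factors. This proves the first claim.

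The cubic Hermite interpolant of $\alpha$ has derivative $-6\delta q$. The function $\alpha'+6\delta q$ vanishes at $v_0$, at $v_1$ and, by Rolle's theorem, at a point between them. Therefore

$$|\alpha'+6\delta q|\le\tfrac16\max|\alpha^{(4)}|\,\delta q=O(\delta^2)\,q.$$

The same argument applies to $\beta$. □

Take this $Y$, and introduce coordinates $\xi=(\xi_1,\xi_2,\xi_3)$ by

$$d_1=\xi_1,\qquad b_2=-\frac QR\,\xi_2,\qquad b_1=1+\frac P\mu\,\xi_3.$$

Since $\tanh u=u+O(u^3)$, Taylor expansion gives

$$E=\tfrac12\|Y\|^2+\xi_1\alpha(v)+\tfrac QRd_2\xi_2\beta(v)+\tfrac P\mu\xi_1\xi_3\gamma(v)+\tfrac12\big\|\xi_1\varphi[v]-\tfrac QRd_2\xi_2g[v]\big\|^2+Z. \tag{6}$$

The remainder $Z$ is analytic. For fixed $\delta$ and bounded $v,d_2$, it and its derivatives in $v,d_2$ are $O(\|\xi\|^3)$, and $\nabla_\xi Z=O(\|\xi\|^2)$.

Put $e_+=(1,1,\nu-\lambda)$ and $e_-=(\nu,1,\nu-\lambda)$. Let $K_\pm$ be the open cone generated by a small ball about $e_\pm$. Choose the balls, independently of $\delta$, so that for some $c_1>0$

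$$\pm(\xi_1-\sqrt\nu\,\xi_2)\ge c_1\|\xi\|,\qquad\xi_1\xi_3\ge c_1\|\xi\|^2\qquad(\xi\in K_\pm). \tag{7}$$

The next lemma says that $v$ is driven towards one end of the segment and is stopped just before it.

**Lemma 5.** *For every small $\delta$ there are $0<c<C$ and $s_0>0$ with the following property. Let $s=\|\xi\|\le s_0$ and $|d_2-1|\le s_0$, and put $F(v)=-\partial E/\partial v$.*

- *If $\xi\in K_+$, then $F\ge s^2/2$ on $[v_0,v_1-Cs]$ and $F\le-s^2/2$ on $[v_1-cs,v_1]$.*
- *If $\xi\in K_-$, then $F\le-s^2/2$ on $[v_0+Cs,v_1]$ and $F\ge s^2/2$ on $[v_0,v_0+cs]$.*

*Proof.* By (5) and (6), $F=aq+F_2$, where

$$a=6\delta\big(\xi_1-d_2\sqrt\nu\,\xi_2+O(\delta s)\big)$$

and $F_2$ comes from the last three terms of (6). For small $\delta$ and $s_0$, (7) gives $c_2s\le\pm a\le C_2s$ on $K_\pm$, with positive constants depending on $\delta$.

The term with $\gamma$ contributes $P\xi_1\xi_3/\delta$ to $F_2(v_0)$ and $-P\xi_1\xi_3/\delta$ to $F_2(v_1)$. The squared norm contributes $O(s^2)$, with a constant independent of $\delta$. Taking first $\delta$ and then $s_0$ small, we obtain $F_2(v_0)\ge2s^2$ and $F_2(v_1)\le-2s^2$.

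We also have $|F_2|,|F_2'|\le C_3s^2$, with $C_3$ depending on $\delta$. Hence, for $\ell=1/C_3$,

$$F_2\ge s^2\ \text{ on }[v_0,v_0+\ell],\qquad F_2\le-s^2\ \text{ on }[v_1-\ell,v_1].$$

Let $\xi\in K_+$. On $[v_0,v_0+\ell]$ we have $aq\ge0$. On $[v_0+\ell,v_1-Cs]$ we have $aq\ge c_2\ell Cs^2\ge(C_3+1)s^2$ if $C$ is large. On $[v_1-cs,v_1]\subset[v_1-\ell,v_1]$ we have $aq\le C_2\delta cs^2\le s^2/2$ if $c$ is small. This proves the first assertion. The second follows by exchanging the ends. □

Next, linearize in $\xi$ the gradient flow of the block $B$ at $\xi=0$, $v=v_0$, $d_2=1$. By (6) and Lemma 4, this gives

$$\dot\xi_1=0,\qquad\dot\xi_2=R(\xi_1-\xi_2),\qquad\dot\xi_3=-\frac{\mu^2}P\,\xi_1. \tag{8}$$

For the block $d$ at $\xi=0$, $v=v_1$, $d_2=1$, we obtain

$$\dot\xi_1=P\xi_3+\frac QR\,(\varphi[v_1]\cdot g[v_1])\,\xi_2-\|\varphi[v_1]\|^2\xi_1,\qquad\dot\xi_2=\dot\xi_3=0. \tag{9}$$

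Let $A_B,A_d$ be the matrices of these systems. Put

$$T=\rho P/\mu^2,\qquad\Lambda_B=e^{TA_B},\qquad\Lambda_d=e^{TA_d},\qquad\Lambda=\Lambda_d\Lambda_B.$$

As $\delta\to0$ we have $T\to\infty$. Solving (8) and (9), we find

$$\Lambda_B\xi\to(\xi_1,\ \xi_1,\ \xi_3-\rho\xi_1),\qquad\Lambda_d\xi\to(\lambda\xi_2+\xi_3,\ \xi_2,\ \xi_3).$$

The first limit maps $e_-$ to $\nu e_+$, and the second maps $e_+$ to $e_-$. Since $1+\lambda-\rho=\nu+\lambda/\nu$, their product has eigenvalues $\nu$, $\lambda/\nu$ and $0$, and $\nu$ is strictly the largest.

For small $\delta$, therefore, $\Lambda$ has a simple, strictly dominant eigenvalue $\nu_*\in(0,1)$. It has a corresponding eigenvector $e_*\in K_-$ with $\Lambda_Be_*\in K_+$. **We now fix $\delta$** so that this holds, Lemmas 4 and 5 apply, all $|Y^j|<1$, and the factors $1+O(\delta)$ in (5) are positive.

Write $\xi=t(\xi)e_*+\xi^\perp$, with $\xi^\perp$ in the complementary invariant plane of $\Lambda$. Give this plane a norm $|\cdot|_*$ in which $\Lambda$ has operator norm less than $\nu_*$. Put

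$$K=\{\xi:|\xi^\perp|_*<\omega\,t(\xi)\},\qquad\kappa=(1+\nu_*)/2.$$

Choose $\omega>0$ so small that the closure of $K\cap\{t=1\}$ lies in $K_-\cap\Lambda_B^{-1}K_+$. By compactness there is $\theta>0$ such that, for $\xi\in K$ and $t=t(\xi)$,

$$\|\zeta-\Lambda_B\xi\|\le\theta t\ \Longrightarrow\ \zeta\in K_+, \tag{10}$$

$$\|\zeta-\Lambda\xi\|\le\theta t\ \Longrightarrow\ \zeta\in K\subset K_-,\quad\tfrac12\nu_*t<t(\zeta)<\kappa t. \tag{11}$$

In both cases $\|\zeta\|/t$ lies between two positive constants.

### 4.3 Proof of Theorem 2

Divide the training into phases $i=1,2,\dots$. Each phase has one *leading* layer, in the periodic order $B,V,d,V$. For a small $\varepsilon>0$, put

$$r_i=\varepsilon^{3i^2},\qquad T_i=\begin{cases}T,&i\text{ odd},\\ \varepsilon^{-3i},&i\text{ even},\end{cases}\qquad N_i=\lceil T_i/r_i\rceil.$$

Phase $i$ consists of $N_i$ training cycles. During this phase each layer has rate $r_{i'}$, where $i'\ge i$ is the first phase in which it leads. Thus the leading layer has rate $r_i$, and the other rates lie in $[r_{i+3},r_{i+1}]$.

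These rates are positive and non-increasing. Each has a divergent sum because $N_ir_i\ge T_i$. Also $\sum\bar\eta_m^2\le\sum_i(T_i+1)r_i<\infty$, so (A2) holds. If cycle $m$ belongs to phase $i\ge2$, then $N_{i-1}\le m\le N_1+\dots+N_i$. Hence $\ln m=3i^2\ln(1/\varepsilon)+O(i)$, which gives (4).

For $n\ge0$, call phases $4n+1,\dots,4n+4$ *round* $n$. Let $U_n$ be the set of weights satisfying

$$\xi\in K,\quad\varepsilon^{n+1}<t(\xi)<2\varepsilon\kappa^n,\quad|d_2-1|<\sqrt\varepsilon\,(2-\kappa^n),\quad t(\xi)^2<v-v_0<t(\xi)^{3/4}.$$

The set $U_0$ is open and nonempty. In the rest of this subsection, the constants in $O(\cdot)$ do not depend on $\varepsilon$, on $n$, on the weights or on the permutations.

**Lemma 6.** *If $\varepsilon$ is small enough, weights that start round $n$ in $U_n$ finish it in $U_{n+1}$. At the beginning of every cycle of the round,*

$$\|\xi\|=O(\varepsilon\kappa^n),\qquad|d_2-1|\le3\sqrt\varepsilon,\qquad v\in[v_0,v_1].$$

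*At the end of its second phase, $v_1-v=O(\varepsilon\kappa^n)$.*

*Proof.* Let $\hat\xi$ be the value of $\xi$ at the start of the round, and put $t=t(\hat\xi)$. For each phase $i$ of the round we have $\varepsilon^i\le t\le2\varepsilon$. Consequently,

$$r_i\le t^3,\qquad r_{i+1}/r_i\le t^3,\qquad N_ir_{i+1}\le(T_i+1)\varepsilon^{6i+3}=O(t^3).$$

We use (3) on the compact set $\|\xi\|\le1$, $|d_2-1|\le1$, $v\in[v_0,v_1]$. The estimates below show, by induction over the cycles, that $W^m$ stays in this set and that $|d_2-1|\le3\sqrt\varepsilon$. In each phase the gradient error in (3) is $O(t^3)$, and the two non-leading layers move by $O(t^3)$ in total.

*First phase ($B$ leads).* The weight $v$ stays in $(v_0,v_0+2t^{3/4})$. Since $\beta(v_0)=\beta'(v_0)=0$, we have $\beta(v)=O(t^{3/2})$. By (3), (6) and (8), one cycle has the form

$$\xi\mapsto\xi+r_i\Big(A_B\xi+O\big(\|\xi\|^2+\sqrt\varepsilon\,\|\xi\|+t^{3/2}\big)\Big). \tag{12}$$

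Here $N_ir_i=T+O(r_i)$, and $T$ is fixed. The discrete Gronwall inequality gives $\|\xi\|=O(t)$ throughout the phase, and the final value is $\Lambda_B\hat\xi+O(\sqrt\varepsilon\,t)$. By (10), this value lies in $K_+$, and its norm $s$ is comparable to $t$.

*Second phase ($V$ leads).* Let $F$ be the function of Lemma 5 for the values of $\xi$ and $d_2$ at the start of the phase. One cycle has the form

$$v\mapsto v+r_i\big(F(v)+O(t^3)\big).$$

Each step is shorter than $cs/2$. On $[v_0,v_1-Cs]$ the weight increases by at least $r_is^2/4$, and on $[v_1-cs,v_1]$ it decreases. It starts near $v_0$, so it never exceeds $v_1-cs/2$. Since $N_ir_i\ge t^{-3}$, it passes $v_1-Cs$ during the phase, and afterwards it stays above $v_1-2Cs$. At the end of the phase,

$$cs/2\le v_1-v\le2Cs.$$

*Third phase ($d$ leads).* The weight $v$ remains below $v_1$ and within $O(t)$ of it, so $\alpha(v)=O(t^2)$. Formula (12) holds with $A_d$ in place of $A_B$, and $\partial E/\partial d_2=O(\|\xi\|)$. As before, $\|\xi\|=O(t)$ throughout. Hence $d_2$ changes by $O(t)$, and the final value of $\xi$ is $\Lambda\hat\xi+O(\sqrt\varepsilon\,t)$. By (11), it lies in $K_-$ and has norm comparable to $t$.

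*Fourth phase ($V$ leads).* Repeat the argument of the second phase with the ends exchanged. At the end, $(v-v_0)/t$ lies between two positive constants.

After the round we still have $\xi=\Lambda\hat\xi+O(\sqrt\varepsilon\,t)$. By (11), $\xi\in K$ and $\nu_*t/2<t(\xi)<\kappa t$. For small $\varepsilon$, this gives the conditions on $\xi$ and $v$ in $U_{n+1}$. The total change of $d_2$ is $O(\varepsilon\kappa^n)$, which is less than $\sqrt\varepsilon\,\kappa^n(1-\kappa)$. This gives the remaining condition. □

To finish the proof of Theorem 2, consider the compact set

$$\Sigma=\{\xi=0,\ \ |d_2-1|\le\tfrac12,\ \ v_0\le v\le v_1\}.$$

On $\Sigma$, formula (6) gives $\partial E/\partial d_1=\alpha(v)$ and $\partial E/\partial b_2=-d_2\beta(v)$. By Lemma 4, $\alpha>0$ on $[v_0,v_1)$ and $\beta>0$ on $(v_0,v_1]$. Thus $\nabla E$ does not vanish on some compact neighbourhood $\Omega$ of $\Sigma$, which does not depend on $\varepsilon$.

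Let $w^0\in U_0$. By Lemma 6 and induction, every $w^k$ lies within $O(\varepsilon)$ of $\Sigma$. For small $\varepsilon$, the whole sequence therefore stays in $\Omega$. Assumption (A4) holds because $\Omega_0$ is empty. Finally, both $v_0$ and $v_1$ are accumulation points of the weight $v$, so the sequence does not converge. □

### 4.4 Proof of Theorem 3

Since (S) fails, there are two distinct blocks, with rates $\eta'_m$ and $\eta''_m$, and intervals $I_n$ such that

$$\sum_{I_n}\eta'_m\to\infty,\qquad\sum_{I_n}\eta''_m\to0. \tag{13}$$

The rates are positive, so $\min I_n\to\infty$. Let $z,u$ be coordinates of the first block and $y$ a coordinate of the second. All other coordinates will remain zero. The variable $z$ acts as a clock that sends $u$ on an excursion during some of the intervals $I_n$. Smoothness comes from a flat factor, as in the classical examples of non-convergent gradient flows (see [13]).

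Choose smooth functions $A,\zeta:\mathbb R\to[0,1]$ such that $A=0$ on $(-\infty,1/4]$, $A=1$ on $[1/2,\infty)$, $\operatorname{supp}\zeta\subset[0.6,0.9]$ and $\zeta(0.75)=1$. Let $\sigma(z)=\sigma_0e^{-1/z}$ for $z>0$, and $\sigma(z)=0$ otherwise. For $k\ge0$ and $\theta\in[0,1]$, put

$$z_k=4^{-k},\qquad\sigma_{k,\theta}(z)=\sigma(z)\big(1-\theta\zeta(z/z_k)\big).$$

Take $\sigma_0>0$ so small that $\eta'_m|\sigma_{k,\theta}'|\le1$ for all $m,k,\theta$. Put $U(z)=\sum_k\zeta(2z/z_k)$ and $\Psi=\sigma U'$, with $\Psi(0)=0$. Define

$$E=\Phi(z)+\Psi(z)u+A(u)y+\tfrac12y^2,$$

where $\Phi'=\sigma$ outside $(0,1]$ and

$$\Phi'=\sigma_{k,\theta_k}-(u_k+U)\Psi'\quad\text{on }[z_{k+1},z_k].$$

The parameters $\theta_k\in[0,1]$ and $u_k\in[-1/4,1/4]$ are chosen below. For any choice, $\Phi'=\sigma$ on each $[0.9z_k,1.2z_k]$. Moreover, every derivative of $\Phi'$ and $\Psi$ is bounded near $0$ by $e^{-1/z}$ times a power of $1/z$. Thus $E$ is $C^\infty$.

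Start from $(z,u,y)=(1,0,0)$ at time $m_0=0$. We construct times $m_k$ at which

$$0.9z_k<z<1.1z_k,\qquad|u|\le(1-2^{-k})/4,\qquad|y|\le1. \tag{14}$$

Up to time $m_k$ the iterates will satisfy $z>0.9z_k$, so they depend only on parameters with index less than $k$. Given $m_k$, let $u_k$ be the current value of $u$.

*Waiting.* While $z\ge z_k/2$, the variable $u$ is constant, and

$$y\mapsto(1-\eta''_m)y,\qquad z\mapsto z-\eta'_m\sigma_{k,\theta_k}(z).$$

Consider the last recursion on its own. Its maps are non-decreasing and its orbits are non-increasing. For $\theta_k=0$ the orbit tends to $0$. For $\theta_k=1$ it stays at or above the fixed point $0.75z_k$. By continuity, for every sufficiently late time $p$ there is $\theta_k$ such that $z=z_k/2$ at time $p$. The value of $y$ at time $p$ tends to $0$ as $p\to\infty$.

*Excursion.* The system

$$\dot z=-\Phi'(z)-u\Psi'(z),\qquad\dot u=-\Psi(z) \tag{15}$$

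has a solution with $\dot z=-\sigma(z)$ and $u=u_k+U(z)$. It goes from $(z_k/2,u_k)$ to $(z_{k+1},u_k)$ in a finite time $\tau_k$, and on the way it reaches $u=u_k+1\ge3/4$. Near this path, (15) does not depend on $\theta_k$ or on later parameters.

Take $p=\min I_n$ with $n$ large, and in particular with $\eta''_m\le1$ for $m\ge p$. Choose $\theta_k$ as above. Let $m_{k+1}$ be the first time with $\sum_{p\le m<m_{k+1}}\eta'_m\ge\tau_k$. By (13), all these steps lie in $I_n$. During them $|y|$ exceeds its value at time $p$ by at most $\sum_{I_n}\eta''_m$, so it tends to $0$ uniformly as $n\to\infty$.

The pair $(z,u)$ therefore follows Euler's method for (15), with step sizes and a perturbation $A'(u)y$ that both tend to zero. By Gronwall's inequality, it follows the above solution as closely as we wish. Fix $n$ so large that (14) holds for $k+1$, that $0.9z_{k+1}<z<2$, $|u|<2$ and $|y|\le1/2$ throughout the excursion, and that some iterate has $u\ge1/2$. At that iterate,

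$$\partial E/\partial y=A(u)+y\ge1/2.$$

This completes the induction. The sequence is bounded, and $\|\nabla E\|\ge1/2$ infinitely often. Finally, multiply $E$ by a smooth compactly supported function equal to $1$ on a ball containing the sequence in its interior. □

## 5 Conclusion

The convergence theorem of [4] extends to layer-wise Robbins–Monro rates under condition (S). For general smooth errors and blocks of dimension at least two, no weaker condition on such rates is sufficient. Without (S), a bounded run with one hidden layer still has a stationary accumulation point, whereas a run with two hidden tanh layers may have none. We leave open whether weak convergence can fail on a bounded run of a tanh network when the rates are exact powers of $m$ with different exponents in $(1/2,1]$.
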